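\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Fne}{F_{\rm ne}}
\newcommand{\Fc}{F_{\rm curv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Optimal Equality Reformulations of Nonlinear\\
Exponential Cone Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

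\begin{document}
\maketitle

\begin{abstract}
\noindent
Li and Fukuda recently rewrote nonlinear exponential cone optimization
(NECO) as an equality-constrained program with four slack variables per
cone. On two boundary rays, no finite number of second-order tests
recovers the conic multiplier from their reformulation. Its second-order
sufficient condition also fails unless every block lies on the curved
boundary. They left open whether other \(C^2\) parameterizations do
better. In this work, we determine what can be achieved.
We construct a \(C^2\) parameterization with three variables for which one
test, at any preimage, recovers the multiplier at every nonzero cone
point. It preserves local and strict local minimizers in both directions
and reproduces the sigma term. Its sufficient condition is available
everywhere off the nonexposed ray, and this region cannot be enlarged.
We also find the exact smoothness compatible with such recovery. The best
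modulus of continuity of the Hessian is \(1/\log(1/\rho)\) with three
slack variables and \(1/\log^2(1/\rho)\) with any larger number. In
particular, no \(C^3\) mapping has this property. As a consequence, we
obtain the least possible number of tests at every cone point and for
every modulus.
\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Exponential cone, slack variables, multiplier recovery, modulus of
continuity, second-order optimality conditions.

\medskip
\noindent\textbf{MSC codes.} 90C30, 90C46, 90C25.

\section{Introduction}

Let \(\K\subseteq\R^3\) be the exponential cone,
\[
\K\coloneqq\{y\colon y_3>0,\ y_2\geq y_3\exp(y_1/y_3)\}
\cup\{(y_1,y_2,0)\colon y_1\leq0,\ y_2\geq0\}.
\]
Given \(C^2\) functions \(f\colon\R^n\to\R\) and
\(g\colon\R^n\to\R^{3p}\), we study the problem
\begin{equation}\tag{NECO}
\underset{x\in\R^n}{\operatorname{minimize}}\quad f(x)
\qquad\text{subject to}\quad g(x)\in\K^p .
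\end{equation}
Constraints of this kind arise from logarithms, entropies and relative
entropies~\cite{CS}. We call a \(C^2\) mapping \(\Psi\colon\R^m\to\R^3\)
a \emph{parameterization} if \(\Psi(\R^m)=\K\). Its blockwise extension
\(\Psi_p\) turns NECO into
\begin{equation}\tag{RNLP}
\underset{x\in\R^n,\ z\in\R^{mp}}{\operatorname{minimize}}\quad f(x)
\qquad\text{subject to}\quad g(x)-\Psi_p(z)=0 .
\end{equation}
Our question is how closely the optimality conditions of the two problems
can be made to agree by choosing \(\Psi\).

For symmetric cones, the natural choice is squaring. Fukuda and
Fukushima analyzed it for nonlinear and second-order cone
programs~\cite{FF17,FF16}, and Louren\c{c}o, Fukuda, and
Fukushima~\cite{LFF} for general symmetric cones. The first-order
conditions of the reformulation lose the conic restriction on the
multiplier. Ding and Wright~\cite{DW,DW2} showed, for scalar squares and
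square matrix factors, that the second-order necessary condition restores
it. Levin, Kileel, and Boumal~\cite{LKB} gave general criteria for a
parameterization to preserve local minimizers and to send second-order
critical points to stationary points.

The closest work is that of Li and Fukuda~\cite{LF}, who introduced
\[
\Phi(a,b,c,r)\coloneqq a^2(r,e^r,1)+(-b^2,c^2,0).
\]
They counted the preimages of a point \(y\) at which a second-order
inequality in the slack variables must be tested to force the multiplier
into the normal cone. This number \(\kappa_\Phi(y)\) is infinite on the two
extreme rays \(F_\infty\) and \(\Fne\) of the flat face
\(F_{-\infty}\)~\cite[Theorem~5.9]{LF}. On these rays, \(\Phi\) can also
create spurious local minimizers. They proved that \(\Phi\) reproduces the
sigma term, but that the second-order sufficient condition (SOSC) for RNLP
requires every block to lie on the curved boundary
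\(\Fc\)~\cite[Theorems~6.6 and~6.13]{LF}. A single inactive constraint
thus rules it out. They left open how other \(C^2\) parameterizations
affect multiplier recovery and the isolation of
preimages~\cite[Sections~5.2 and~7]{LF}.

We answer both questions, as summarized in Table~\ref{tab:overview}. The
paper makes three contributions.

\begin{table}[ht]
\centering\small
\caption{The mapping \(\Phi\) of~\cite{LF} and the mapping \(\Xi\) of
Section~\ref{sec:three}.}
\label{tab:overview}
\begin{tabular}{@{}lll@{}}
\toprule
 & \(\Phi\) & \(\Xi\)\\
\midrule
Slack variables & \(4\) & \(3\)\\
One test recovers the multiplier on
 & \(\K\setminus(F_\infty\cup\Fne)\) & \(\K\setminus\{0\}\)\\
Local minimizers correspond on
 & \(\K\setminus(F_\infty\cup\Fne)\) & \(\K\)\\
Strict local minimizers correspond on & \(\Fc\) & \(\K\)\\
The SOSC for RNLP is available on & \(\Fc\) & \(\K\setminus\Fne\)\\
Smoothness & analytic & \(C^2\), modulus \(1/\log(1/\rho)\)\\
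\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}
\item \emph{One test at every nonzero point.}
We construct a parameterization \(\Xi\colon\R^3\to\K\) that is open and
at most four-to-one. The test at an arbitrary preimage of any nonzero
point recovers the normal cone. Hence, if no block vanishes, the
second-order necessary condition (SONC) for RNLP implies the
Karush--Kuhn--Tucker (KKT) conditions for NECO. No constraint
qualification or complementarity assumption is needed.

\item \emph{Exact limits on smoothness and dimension.}
Our main result, Theorem~\ref{thm:main}, states that a parameterization
with this recovery property, \(m\) variables, and Hessian modulus
\(\omega\) exists if and only if
\[
m=3\ \text{ and }\ \liminf_{\rho\downarrow0}\omega(\rho)\log\tfrac1\rho>0,
\qquad\text{or}\qquad
m\geq4\ \text{ and }\ \liminf_{\rho\downarrow0}\omega(\rho)\log^2\tfrac1\rho>0 .
\]
Theorem~\ref{thm:kappa} then gives the least value of \(\kappa_\Psi(y)\)
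in every smoothness class.

\item \emph{Second-order sufficiency on the largest possible region.}
The curvature identity of~\cite{LF} remains valid for \(\Xi\), and their
characterization of the SOSC extends from \(\Fc\) to
\(\K\setminus\Fne\). At a preimage of a point of \(\Fne\), the SOSC of any
parameterization either never holds or accepts non-KKT points.
\end{enumerate}

Our constructions write a nonsmooth function as an extremum of a smoother
one by convex conjugacy. This device comes from half-quadratic
regularization and quadratic variational forms~\cite{GY,PP}. Conjugates
have also been used to generate parameterizations of
simplices~\cite{KRSA}. The logarithms in our thresholds reflect the
geometry behind the entropic error bound of Lindstrom, Louren\c{c}o, and
Pong~\cite{LLP}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:three}
constructs \(\Xi\) and compares minimizers. Section~\ref{sec:recovery}
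treats multiplier recovery and proves the main theorem.
Section~\ref{sec:soc} compares second-order conditions, and
Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

We write \(e_1,e_2,e_3\) for the coordinate vectors of \(\R^3\),
\(t_+\coloneqq\max\{t,0\}\), and \(\ell(\rho)\coloneqq\log(1/\rho)\).
Letter subscripts on scalar functions denote partial derivatives, and
\(w_a,w_b,\dots\) are the coordinates of a direction \(w\). We use
Finsler's lemma in the following form: if \(A\) and \(B\succeq0\) are
symmetric and \(A\) is negative definite on \(\ker B\), then
\(A-RB\prec0\) for all large \(R\).

\subsection{Cone geometry and optimality conditions}

As in~\cite{LF,LLP}, let
\[
F_\infty\coloneqq-\R_+e_1,\qquad \Fne\coloneqq\R_+e_2,\qquad
F_{-\infty}\coloneqq F_\infty+\Fne,
\]
and \(\Fc\coloneqq\{y\colon y_3>0,\ y_2=y_3\exp(y_1/y_3)\}\). The ray
\(\Fne\) is the nonexposed face. With \(\K^\circ\) denoting the polar
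cone, the normal cone is \(N_\K(y)=\K^\circ\cap y^\perp\). For
\(y\in\Fc\), put \(\nu(y)\coloneqq(y_2,-y_3,y_2(1-y_1/y_3))\).
Table~\ref{tab:geometry} lists the normal
cones~\cite[Proposition~2.2]{LF} and defines a subspace
\(\mathcal R(y)\). Except on \(\Fne\setminus\{0\}\), this subspace is the
lineality space of the tangent cone \(T_\K(y)\). For \(y\in\K^p\), we let
\(\mathcal R(y)\) be the product of the block subspaces.

\begin{table}[ht]
\centering\small
\caption{Normal cones and the subspaces \(\mathcal R(y)\).}
\label{tab:geometry}
\begin{tabular}{@{}lcccccc@{}}
\toprule
\(y\) & \(\inte\K\) & \(\Fc\) & \(\ri F_{-\infty}\)
 & \(F_\infty\setminus\{0\}\) & \(\Fne\setminus\{0\}\) & \(0\)\\
\midrule
\(N_\K(y)\) & \(\{0\}\) & \(\R_+\nu(y)\) & \(-\R_+e_3\)
 & \(-\R_+e_2-\R_+e_3\) & \(-\R_+e_3\) & \(\K^\circ\)\\
\(\mathcal R(y)\) & \(\R^3\) & \(\nu(y)^\perp\) & \(e_3^\perp\)
 & \(\R e_1\) & \(\R e_2\) & \(\{0\}\)\\
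\bottomrule
\end{tabular}
\end{table}

Let \(L(x,\mu)\coloneqq f(x)+\ip{\mu}{g(x)}\), and let \(\bar x\) be
feasible. The pair \((\bar x,\mu)\) is a \emph{KKT point} of NECO if
\(\nabla_xL(\bar x,\mu)=0\) and \(\mu\in N_{\K^p}(g(\bar x))\). It is
\emph{strictly complementary} if \(\mu\) lies in the relative interior of
this cone. We use the direction sets
\begin{align*}
C(\bar x)&\coloneqq\{d\colon Dg(\bar x)d\in T_{\K^p}(g(\bar x)),\
\ip{\nabla f(\bar x)}{d}=0\},\\
\mathcal S(\bar x)&\coloneqq\{d\colon Dg(\bar x)d\in\mathcal R(g(\bar x))\}.
\end{align*}
The second-order tangent set \(T^2_{\K^p}(y,v)\) consists of the limits
of sequences \(\xi^k\) such that \(y+t_kv+\frac12t_k^2\xi^k\in\K^p\) for
some \(t_k\downarrow0\). With
\(\sigma(\mu,T)\coloneqq\sup_{\xi\in T}\ip{\mu}{\xi}\), the second-order
expression for NECO~\cite{BS} is
\[
\Theta(d)\coloneqq d^\top\nabla^2_{xx}L(\bar x,\mu)d
-\sigma\bigl(\mu,T^2_{\K^p}(g(\bar x),Dg(\bar x)d)\bigr).
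\]

Now let \(g(\bar x)=\Psi_p(\bar z)\). The triple \((\bar x,\bar z,\mu)\)
is a KKT point of RNLP if \(\nabla_xL(\bar x,\mu)=0\) and
\(D\Psi_p(\bar z)^\top\mu=0\). It satisfies the \emph{RNLP SONC}
(respectively, \emph{RNLP SOSC}) if it is a KKT point and
\[
Q(d,w)\coloneqq d^\top\nabla^2_{xx}L(\bar x,\mu)d
-\ip{\mu}{D^2\Psi_p(\bar z)[w,w]}
\]
is positive semidefinite (respectively, positive definite) on the
subspace where \(Dg(\bar x)d=D\Psi_p(\bar z)w\).

\subsection{Slack tests and moduli of continuity}

Restricting the RNLP SONC to \(d=0\) and to one block gives the test
studied in~\cite{LF}.

\begin{definition}
For a \(C^2\) mapping \(\Psi\) with values in \(\K\), let
\[
\M_\Psi(z)\coloneqq\bigl\{\mu\colon D\Psi(z)^\top\mu=0,\ \
\ip{\mu}{D^2\Psi(z)[w,w]}\leq0\ \ \forall w\in\ker D\Psi(z)\bigr\}.
\]
We say that \(\Psi\) \emph{recovers multipliers at \(z\)} if
\(\M_\Psi(z)=N_\K(\Psi(z))\). For a parameterization \(\Psi\) and
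\(y\in\K\), let
\(\mathcal A_\Psi(y)\coloneqq\bigcap_{z\in\Psi^{-1}(y)}\ker D\Psi(z)^\top\).
We define \(\kappa_\Psi(y)\) as the least \(k\geq0\) for which some
\(z^1,\dots,z^k\in\Psi^{-1}(y)\) satisfy
\[
\mathcal A_\Psi(y)\cap\M_\Psi(z^1)\cap\dots\cap\M_\Psi(z^k)=N_\K(y),
\]
and as \(+\infty\) if there is no such \(k\).
\end{definition}

For \(\Psi=\Phi\), this agrees with~\cite[Definition~5.8]{LF}. Recovery
implies the ``\(2\Rightarrow1\)'' property of~\cite{LKB}. If
\(\mu\in N_\K(\Psi(z))\), then \(z\) maximizes \(\ip{\mu}{\Psi}\), so one
always has
\begin{equation}\label{eq:NinM}
N_\K(\Psi(z))\subseteq\M_\Psi(z).
\end{equation}
A \(C^2\) local diffeomorphism \(J\) of the slack variables preserves the
image of the derivative. For \(\mu\) orthogonal to this image, the chain
rule gives
\begin{equation}\label{eq:invariance}
\ip{\mu}{D^2(\Psi\circ J)(z)[w,w]}
=\ip{\mu}{D^2\Psi(J(z))[DJ(z)w,DJ(z)w]}.
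\end{equation}
In particular, \(\M_{\Psi\circ J}(z)=\M_\Psi(J(z))\).

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function
\(\omega\colon\R_+\to\R_+\) that vanishes exactly at \(0\). A \(C^2\)
mapping \(\Psi\) is of class \(C^{2,\omega}\) if each point has a
neighborhood on which
\(\|D^2\Psi(z)-D^2\Psi(z')\|\leq C\omega(\|z-z'\|)\) for some \(C\). For
\(i=1,2\), we set \(\omega_i(\rho)\coloneqq\ell(\min\{\rho,e^{-3}\})^{-i}\),
with \(\omega_i(0)\coloneqq0\).
\end{definition}

Concavity gives \(\rho=O(\omega(\rho))\) as \(\rho\downarrow0\), and
\(\omega(C\rho)\leq C\omega(\rho)\) for \(C\geq1\). Hence
\(C^{2,\omega}\) contains \(C^3\) and is closed under products and
compositions. The following lemma will be used to verify logarithmic
moduli.

\begin{lemma}\label{lem:modulus}
Let \(I\) be a compact interval, \(0<\delta<1\), and \(i\in\{1,2\}\).
Suppose that \(G\colon[-\delta,\delta]\times I\to\R\) satisfies
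\(G(0,t)=0\) and is \(C^1\) for \(b\neq0\), with
\(|G(b,t)|\leq C\ell(|b|)^{-i}\) and \(\|\nabla G(b,t)\|\leq Cb^{-2}\).
Then the values of \(G\) at points at distance \(\rho\) differ by
\(O(\omega_i(\rho))\).
\end{lemma}

\begin{proof}
We may assume that \(\rho\) is small. If one of the points has
\(|b|\leq2\rho^{1/3}\), then both have \(|b|\leq3\rho^{1/3}\), and both
values are \(O(\ell(\rho)^{-i})\). Otherwise \(|b|\geq\rho^{1/3}\) on the
segment joining them, and the values differ by at most \(C\rho^{1/3}\).
\end{proof}

\section{A three-variable representation and minimizers}\label{sec:three}

We first seek a mapping of the form \((t-Y,Y,a^2)\), where
\(Y=Y(a,b,t)\). For fixed \((a,t)\), such points lie on a line that meets
\(\K\) in a half-line. The variable \(b\) will traverse this half-line
twice. The endpoint of the half-line is not a \(C^2\) function of
\((a,t)\), so we cannot simply add \(b^2\) to it. We use a conjugate
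function instead.

\subsection{A conjugate of the boundary}

For \(a\neq0\), let \(r=r(a,t)\) be the unique solution of
\(r+e^r=t/a^2\), and put \(h(a,t)\coloneqq a^2e^r\). Set
\(h(0,t)\coloneqq t_+\). Then
\begin{equation}\label{eq:halfline}
(t-Y,Y,a^2)\in\K\quad\Longleftrightarrow\quad Y\geq h(a,t).
\end{equation}
Indeed, for \(a\neq0\), the function \(Y\mapsto Y-a^2\exp((t-Y)/a^2)\) is
strictly increasing and vanishes at \(h(a,t)\). The case \(a=0\) is
immediate. Equality in~\eqref{eq:halfline} describes \(\Fc\) when
\(a\neq0\), and \(F_\infty\cup\Fne\) when \(a=0\).

For \(a\neq0\), let \(\theta\coloneqq e^r/(1+e^r)\) and
\(\gamma\coloneqq(r+e^r)/(1+e^r)\). Implicit differentiation gives
\begin{equation}\label{eq:h1}
r_a=-\frac{2\gamma}{a},\qquad h_t=\theta,\qquad h_a=2a\theta(1-r),\qquad
h_{aa}=2\theta(1-r)+4\theta\gamma^2,
\end{equation}
and, if also \(t\neq0\),
\begin{equation}\label{eq:h2}
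r_t=\frac\gamma t,\qquad h_{at}=-\frac{2\theta\gamma^2a}{t},\qquad
h_{tt}=\frac{\theta\gamma^2a^2}{t^2}.
\end{equation}

\begin{lemma}\label{lem:chi}
Let \(\chi(a,t)\coloneqq6a^2-h(a,t)\). For each \(t\), the function
\(\chi(\cdot,t)\) is \(C^1\), with \(\chi_a(0,t)=0\) and
\(\chi_{aa}\geq2\) for \(a\neq0\).
\end{lemma}

\begin{proof}
If \(t\leq0\), then \(r<0\), so \(0<h\leq a^2\) and
\(|h_a|\leq2|a|e^r(1-r)\leq2|a|\). If \(t>0\), then \(h=t-a^2r\) and
\(r=2\ell(|a|)+O(1)\) as \(a\to0\). In both cases, \(h\to t_+\) and
\(h_a\to0\) as \(a\to0\). This proves the first two assertions.

Since \(e^r(1-r)\leq1\), we have \(\theta(1-r)\leq1\). If \(r\geq0\), then
\(0\leq\gamma\leq1+1/e\), so \(\theta\gamma^2\leq2\). If \(r<0\), then
\(\theta\gamma^2\leq e^r\max\{1,r^2\}\leq1\). Hence \(h_{aa}\leq10\).
\end{proof}

By the lemma, \(\chi_a(\cdot,t)\) is an increasing bijection of \(\R\).
Let \(\alpha(\cdot,t)\) be its inverse, and define
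\[
\varphi(b,t)\coloneqq\max_{a\in\R}\{ab-\chi(a,t)\}.
\]
The maximum is attained at \(a=\alpha(b,t)\). The bounds
\(|\chi_a|\geq2|a|\) and \(\chi\geq a^2-t_+\) give
\begin{equation}\label{eq:bounds}
|\alpha(b,t)|\leq|b|/2,\qquad t_+\leq\varphi(b,t)\leq t_++b^2/4 .
\end{equation}
For \(t>0\), the derivative \(\chi_{aa}\) is unbounded near \(a=0\).
Conjugation inverts this derivative, which makes \(\varphi\) smoother
than \(\chi\).

\begin{lemma}\label{lem:varphi}
The functions \(\alpha\) and \(\varphi\) are continuous on \(\R^2\). On
\(\R^2\setminus\{0\}\), the function \(\varphi\) is of class
\(C^{2,\omega_1}\), and \(\varphi_b=\alpha\). Moreover,
\[
\varphi_{bb}(b,t)>0\ \ (b\neq0),\qquad
\varphi_{bb}(0,t)=\tfrac1{12}\ \ (t<0),\qquad
\varphi_{bb}(0,t)=0\ \ (t>0).
\]
\end{lemma}

\begin{proof}
\emph{Case 1: \(b\neq0\).}
Here \(\alpha\neq0\), so \(\alpha\) and \(\varphi\) are \(C^\infty\) by
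the implicit function theorem. With the right-hand sides evaluated at
\(a=\alpha(b,t)\),
\begin{equation}\label{eq:dvarphi}
\nabla\varphi=(a,h_t),\qquad \varphi_{bb}=\frac1{\chi_{aa}},\qquad
\varphi_{bt}=\frac{h_{at}}{\chi_{aa}},\qquad
\varphi_{tt}=h_{tt}+\frac{h_{at}^2}{\chi_{aa}} .
\end{equation}
Continuity of \(\alpha\) and \(\varphi\) at the points with \(b=0\)
follows from~\eqref{eq:bounds}.

\step{Case 2: \(b=0\) and \(t<0\).}
We have \(h=a^2W(\exp(t/a^2))\), where \(W\) is the inverse of
\(u\mapsto ue^u\) on \((-1,\infty)\), which is smooth. On \(\{t<0\}\), the
function \(\exp(t/a^2)\) extends by zero to a \(C^\infty\) function. Thus
\(\chi\) is \(C^\infty\) there and \(\chi_{aa}(0,t)=12\). The argument of
Case~1 applies.

\step{Case 3: \(b=0\) and \(t>0\).}
Let \(t\) range over a compact interval in \((0,\infty)\), let \(b\to0\),
and put \(a=\alpha(b,t)\). Uniformly in \(t\), we have
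\(r=2\ell(|a|)+O(1)\), \(\theta\to1\), and \(\gamma\to1\).
By~\eqref{eq:h1},
\[
b=a\bigl(12+2\theta(r-1)\bigr),\qquad \chi_{aa}=2r+O(1).
\]
For small \(b\neq0\), it follows that \(b^2\leq|a|\leq|b|\) and
\(\chi_{aa}\geq\ell(|b|)\). Equations~\eqref{eq:h2}
and~\eqref{eq:dvarphi} then give \(\nabla\varphi\to(0,1)\) and
\(\nabla^2\varphi=O(1/\ell(|b|))\). Since \(\varphi\) is continuous and
\(\varphi(0,t)=t\), it is \(C^2\) across \(b=0\), with zero Hessian there.

As functions of \(r\geq0\), the quantities \(\theta\), \(\gamma\), and
\(1/\chi_{aa}\) are bounded and have bounded derivatives. Also,
\(r_a=O(1/|a|)\), \(r_t=O(1)\), and
\(\nabla\alpha=(\varphi_{bb},\varphi_{bt})\) is bounded. The third
derivatives of \(\varphi\) are therefore \(O(1/|a|)=O(b^{-2})\).
Lemma~\ref{lem:modulus} applies to each entry of \(\nabla^2\varphi\).
\end{proof}

\subsection{The parameterization and its preimages}

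The function \(6a^2-ab+\varphi(b,t)\) has minimum \(h(a,t)\) over \(b\),
but Lemma~\ref{lem:varphi} gives no smoothness on the line \(b=t=0\). We
deal with this line by a cutoff, and with the origin by a vanishing
factor.

Fix a \(C^\infty\) function \(\eta\colon\R\to[0,1]\) with \(\eta=1\) on
\((-\infty,1]\), \(\eta=0\) on \([5,\infty)\), and \(|\eta'|\leq1/3\). For
\(z=(a,b,t)\), put \(q\coloneqq(b^4+t^2)^{1/4}\) and
\[
Y(z)\coloneqq6a^2-ab+\eta(|a|/q)\,\varphi(b,t),
\]
where the last term is zero if \(q=0\). Define
\begin{equation}\label{eq:Xi}
\Xi^0(z)\coloneqq\bigl(t-Y(z),\,Y(z),\,a^2\bigr),\qquad
\Xi(z)\coloneqq(a^4+b^4+t^2)\,\Xi^0(z).
\end{equation}
Finally, let
\(\Sigma\coloneqq\{z\colon b=\chi_a(a,t)\}=\{z\colon a=\alpha(b,t)\}\).

\begin{lemma}\label{lem:Y}
The function \(Y\) is continuous on \(\R^3\) and of class
\(C^{2,\omega_1}\) on \(\R^3\setminus\{0\}\). Moreover:
\begin{enumerate}[(i)]
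\item \(Y=h\) on \(\Sigma\), and \(Y=6a^2-ab+\varphi\) near each nonzero
point of \(\Sigma\).
\item For \(z\neq0\), the numbers \(Y_b(z)\), \(\alpha(b,t)-a\), and
\(b-\chi_a(a,t)\) have the same sign.
\item For fixed \((a,t)\), one has \(Y\to+\infty\) as \(|b|\to\infty\).
\end{enumerate}
\end{lemma}

\begin{proof}
The cutoff term vanishes near every point with \(q=0\) and \(a\neq0\), so
the regularity follows from Lemma~\ref{lem:varphi}. On \(\Sigma\), we have
\(|a|\leq|b|/2\leq q/2\) and \(\varphi=ab-\chi\). This gives~(i).

The last two numbers in~(ii) have the same sign by monotonicity. If
\(|a|<q\), then \(Y_b=\alpha-a\). If \(|a|\geq q>0\), then
\(|\alpha|\leq|a|/2\), \(0\leq\varphi\leq\frac54q^2\), and \(|q_b|\leq1\).
Hence
\[
|Y_b+a|\leq|\alpha|+\frac{|a|}{3q^2}\,\varphi\leq\frac{11}{12}|a| ,
\]
and both \(Y_b\) and \(\alpha-a\) have the sign of \(-a\). If \(q=0\),
both equal \(-a\). This proves~(ii).

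For \(|b|>|a|\), the cutoff equals one, so~(iii) follows from
\(\varphi(b,t)\geq(a\pm1)b-\chi(a\pm1,t)\).
\end{proof}

The next result shows that \(\Xi\) folds \(\R^3\) onto \(\K\) in the way
that \((a^2,b^2,t)\) folds it onto \(\R_+^2\times\R\).

\begin{proposition}\label{prop:Xi}
The mapping \(\Xi\) is a parameterization of class \(C^{2,\omega_1}\),
with \(\Xi^{-1}(0)=\{0\}\), \(D\Xi(0)=0\), and \(D^2\Xi(0)=0\). Moreover,
\(\R^3\) is the union of four closed sets, each of which is mapped
homeomorphically onto \(\K\) by \(\Xi\).
\end{proposition}

\begin{proof}
Fix \((a,t)\). By Lemma~\ref{lem:Y}, the function \(b\mapsto Y(a,b,t)\)
decreases strictly from \(+\infty\) to \(h(a,t)\) and then increases
strictly to \(+\infty\). By~\eqref{eq:halfline}, \(\Xi^0\) maps each of
the four closed sets
\(\{z\colon\pm a\geq0,\ \pm(\alpha(b,t)-a)\geq0\}\) bijectively onto
\(\K\). In particular, it vanishes only at \(0\).

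For \(\tau>0\), let \(\delta_\tau z\coloneqq(\tau a,\tau b,\tau^2t)\). The
definitions give \(\Xi^0(\delta_\tau z)=\tau^2\Xi^0(z)\). Hence \(\Xi^0\)
is proper, and the four continuous bijections are homeomorphisms. Put
\(P(z)\coloneqq a^4+b^4+t^2\). Then
\begin{equation}\label{eq:J}
\Xi=\Xi^0\circ J,\qquad J(z)\coloneqq\delta_{P(z)^{1/2}}z,\qquad J(0)\coloneqq0 .
\end{equation}
The mapping \(J\) is a homeomorphism of \(\R^3\) and a \(C^\infty\)
diffeomorphism of \(\R^3\setminus\{0\}\), with inverse
\(z\mapsto\delta_{P(z)^{-1/6}}z\). This proves all the claims except the
regularity at \(0\).

We have \(\Xi(\delta_\tau z)=\tau^6\Xi(z)\). A partial derivative of
order \(i\leq2\) is therefore homogeneous under \(\delta_\tau\) of degree
at least \(6-2i\). Take \(\tau=P(z)^{1/4}\). Near \(0\), one has
\(\tau^2=O(\|z\|)\) and \(\|z\|=O(\tau)\), so this derivative is
\(O(\|z\|^{3-i})\). Thus \(\Xi\) is \(C^2\), and its first two derivatives
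vanish at \(0\).

Let \(G\) be a second partial derivative, and let \(z,z'\) be points near
\(0\) at distance \(\rho\). If \(\tau\leq\rho^{1/4}\), then \(G(z)\) and
\(G(z')\) are \(O(\rho^{1/4})\). Otherwise, \(\delta_{1/\tau}z\) lies on
the compact set \(\{P=1\}\), and \(\delta_{1/\tau}z'\) is within
\(\rho/\tau^2\leq\rho^{1/2}\) of it. Homogeneity then gives
\(|G(z)-G(z')|=O(\omega_1(\rho^{1/2}))=O(\omega_1(\rho))\).
\end{proof}

\subsection{Correspondence of minimizers}

Proposition~\ref{prop:Xi} lets us drop both the inner-semicontinuity
assumption and the curved-boundary restriction
of~\cite[Theorem~3.10]{LF}. The proof is the openness argument
of~\cite{LKB}.

\begin{theorem}[Equivalence of minimizers]\label{thm:min}
Let \(\Psi=\Xi\) and \(g(\bar x)=\Xi_p(\bar z)\). Then \(\bar x\) is a
local minimizer of NECO if and only if \((\bar x,\bar z)\) is a local
minimizer of RNLP. The same holds for strict local minimizers.
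\end{theorem}

\begin{proof}
Local minimality passes from NECO to RNLP because \((x,z)\mapsto x\) is
continuous. Strictness passes as well, because \(g(\bar x)\) has finitely
many preimages. Conversely, Proposition~\ref{prop:Xi} provides a
continuous right inverse \(s\colon\K^p\to\R^{3p}\) of \(\Xi_p\) with
\(s(g(\bar x))=\bar z\). The continuous injection
\(x\mapsto(x,s(g(x)))\) preserves feasibility and objective values, which
gives both converse statements.
\end{proof}

\section{Multiplier recovery from one preimage}\label{sec:recovery}

We first prove recovery for \(\Xi\) and for two smoother mappings with
more variables. We then establish matching restrictions on all
parameterizations and combine the results.

\subsection{Recovery with three variables}

\begin{proposition}\label{prop:recXi}
Let \(y=\Xi(z)\neq0\). Then \(\im D\Xi(z)=\mathcal R(y)\), and \(\Xi\)
recovers multipliers at \(z\). For \(\mu\in\mathcal R(y)^\perp\), the form
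\(\ip{\mu}{D^2\Xi(z)[w,w]}\) is negative definite on \(\ker D\Xi(z)\) if
and only if \(y\notin\Fne\) and \(\mu\in\ri N_\K(y)\).
\end{proposition}

\begin{proof}
By~\eqref{eq:invariance} and~\eqref{eq:J}, we may replace \(\Xi\) by
\(\Xi^0\), for which
\[
D\Xi^0(z)w=\bigl(w_t-DY(z)w,\ DY(z)w,\ 2aw_a\bigr).
\]
In each case we find the image and the kernel. For \(\mu\) orthogonal to
the image, we then compute
\(E(w)\coloneqq\ip{\mu}{D^2\Xi^0(z)[w,w]}\) on the kernel.

\step{Case 1: \(y\in\inte\K\).}
Here \(a\neq0\) and \(Y_b\neq0\). The derivative is invertible and
\(\mu=0\).

\step{Case 2: \(y\in\Fc\).}
Here \(z\in\Sigma\) and \(a,b\neq0\), and the kernel is the \(b\)-axis.
The image is a plane, which is \(\nu(y)^\perp\) by~\eqref{eq:NinM}. For
\(\mu=\zeta\nu(y)\), we get
\(E(w)=-\zeta(y_2+y_3)\varphi_{bb}w_b^2\), where \(\varphi_{bb}>0\).

\step{Case 3: \(y\in\ri F_{-\infty}\).}
Here \(a=0\) and \(Y_b\neq0\). The image is \(e_3^\perp\), and the kernel
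is spanned by \((1,-Y_a/Y_b,0)\). We get \(\mu=\mu_3e_3\) and
\(E(w)=2\mu_3w_a^2\).

\step{Case 4: \(y\in F_\infty\setminus\{0\}\).}
Here \(z=(0,0,t)\) with \(t<0\), and \(\nabla Y=0\). The image is
\(\R e_1\) and the kernel is \(\{w_t=0\}\). We get \(\mu_1=0\) and, by
Lemma~\ref{lem:varphi},
\[
E(w)=\tfrac1{12}\mu_2(12w_a-w_b)^2+2\mu_3w_a^2 .
\]
The two linear forms being squared are independent.

\step{Case 5: \(y\in\Fne\setminus\{0\}\).}
Here \(z=(0,0,t)\) with \(t>0\), and \(\nabla Y=(0,0,1)\). The image is
\(\R e_2\) and the kernel is \(\{w_t=0\}\). We get \(\mu_2=0\) and
\begin{equation}\label{eq:Ene}
E(w)=2\mu_1w_aw_b+(2\mu_3-12\mu_1)w_a^2 .
\end{equation}
There is no \(w_b^2\) term. Hence \(E\) is never negative definite, and it
is negative semidefinite exactly when \(\mu_1=0\) and \(\mu_3\leq0\).

\smallskip
Comparing these formulas with Table~\ref{tab:geometry} proves the
assertions.
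\end{proof}

The equality \(\im D\Xi(z)=\mathcal R(y)\) also holds at the origin. Thus
\(\Xi\) and \(\Phi\) have the same derivative
images~\cite[Lemma~4.1]{LF}, and the linear independence constraint
qualification holds for one reformulation exactly when it holds for the
other.

\subsection{Smoother recovery with more variables}

A fourth variable allows us to square the modulus. For \(s>0\), let
\(\Lambda(s)\coloneqq3+\log(1+1/s)\) and
\[
k(s)\coloneqq s\Lambda(s),\qquad H(s)\coloneqq k(s)^2,\qquad
j(s)\coloneqq3s+s\log(1+s),
\]
with \(k(0)=H(0)=0\). The function \(j\) is smooth on \((-1,\infty)\), and
\(k(s)-j(s)=-s\log s\). With \(\vartheta\coloneqq1/(1+s)\), we have
\(k'=\Lambda-\vartheta\) and
\[
H''=2\bigl((\Lambda-\vartheta)^2-\Lambda\vartheta^2\bigr)
\geq2(\Lambda^2-3\Lambda+1)\geq2 .
\]
Since \(H'(0+)=0\), each \(b\neq0\) determines a unique
\(\hat s=\hat s(b)>0\) with \(H'(\hat s)=b^2\). Define
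\(\phi(0)\coloneqq0\) and
\begin{equation}\label{eq:phi}
\phi(b)\coloneqq\max_{s\geq0}\{s-H(s)/b^2\}\qquad(b\neq0).
\end{equation}
The maximum is positive and is attained at \(\hat s\). The identities
\(H/(H')^2=1/(2k')^2\) and \(\hat s'=2b/H''\) give
\begin{equation}\label{eq:dphi}
\phi=\hat s-\frac{b^2}{4k'(\hat s)^2},\qquad
\phi'=\frac{2H(\hat s)}{b^3}=\frac{b}{2k'(\hat s)^2},\qquad
\phi''=\frac4{H''(\hat s)}-\frac3{2k'(\hat s)^2}.
\end{equation}

\begin{lemma}\label{lem:phi}
The function \(\phi\) is of class \(C^{2,\omega_2}\), and
\(\phi'(0)=\phi''(0)=0\).
\end{lemma}

\begin{proof}
From \(2\hat s\leq b^2\leq2\hat s\Lambda(\hat s)^2\), we get
\(|b|^3\leq\hat s\leq b^2\) for small \(b\neq0\). Hence
\(\Lambda(\hat s)\geq2\ell(|b|)\). By~\eqref{eq:dphi}, \(\phi\) and
\(\phi'\) tend to zero, and \(\phi''=O(\ell(|b|)^{-2})\). Thus \(\phi\) is
\(C^2\) with the stated derivatives at \(0\). As a function of
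\((\Lambda,\vartheta)\in[3,\infty)\times[0,1]\), the expression for
\(\phi''\) has a bounded gradient. Since
\(|\Lambda'(s)|,|\vartheta'(s)|\leq1/s\) and \(|\hat s'|\leq|b|\), we
obtain \(\phi'''=O(b^{-2})\). Lemma~\ref{lem:modulus} completes the proof.
\end{proof}

Put \(S\coloneqq a^2+\phi(b)\) and \(U\coloneqq ab-c^2\), and define
\[
\psi_+(a,b,c)\coloneqq\bigl(U-j(S),\,1,\,S\bigr),\qquad
\psi_-(a,b,c)\coloneqq\bigl(-1,\ a^2e^{-1/a^2}+c^2,\ a^2\bigr),
\]
where the exponential term is zero at \(a=0\). We join the two mappings
through the origin of the cone by setting
\[
\Upsilon(a,b,c,r)\coloneqq
r^2\bigl[(c_+)^4\,\psi_+(a,b,c^2-1)+((-c)_+)^4\,\psi_-(a,b,c^2-1)\bigr].
\]

\begin{proposition}\label{prop:Ups}
The mapping \(\Upsilon\) is a parameterization of class
\(C^{2,\omega_2}\). It recovers multipliers at every \(z\) with
\(\Upsilon(z)\neq0\), and \(\kappa_\Upsilon=0\) on \(\inte\K\).
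\end{proposition}

\begin{proof}
The regularity follows from Lemma~\ref{lem:phi}. Taking \(s=S\)
in~\eqref{eq:phi} gives \(a^2b^2\leq H(S)\), and this is trivial for
\(b=0\). Hence \(U-j(S)\leq-S\log S\), with \(0\log0=0\), which means that
\(\psi_+\in\K\). For any \(s>0\), equality holds with \(S=s\) at
\(b=\sqrt{H'(s)}\), \(a=k(s)/b\), \(c=0\). For \(s=0\), it holds at
\(a=b=c=0\). Increasing \(c\), we see that \(\psi_+\) maps \(\{c\geq0\}\)
onto \(\K\cap\{y_2=1\}\). Clearly, \(\psi_-\) takes values in \(\K\) and
maps \(\{c\geq0\}\) onto \(\K\cap\{y_1=-1\}\). Every nonzero \(y\in\K\)
has \(y_2>0\) or \(y_1<0\), so \(\Upsilon(\R^4)=\K\).

If \(\Upsilon(z)\neq0\), then \(rc\neq0\), and \((r^2c^4,a,b,c^2-1)\) is a
smooth local coordinate system. By~\eqref{eq:invariance}, we may
therefore work with \((\tau,a,b,c)\mapsto\tau\psi_\pm(a,b,c)\), where
\(\tau>0\). A vector \(\mu\) passing the test for this mapping satisfies
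\[
\ip{\mu}{\psi_\pm(a,b,c)}=0,\qquad \mu\in\M_{\psi_\pm}(a,b,c).
\]
Since \(N_\K(y)=\K^\circ\cap y^\perp\), it suffices to show that
\(\mu\in\K^\circ\).

\step{Case 1: \(\psi_-\).}
Stationarity in \(c\) gives \(\mu_2c=0\). If \(c=0\), the test in the
\(c\)-direction gives \(\mu_2\leq0\). In either case, \(\mu_2\leq0\), and
\(\mu\) is orthogonal to \(y^0(a)\coloneqq\psi_-(a,0,0)\) and to its
derivative. If \(a\neq0\), these two vectors span \(\nu(y^0)^\perp\), so
\(\mu\in\R_+\nu(y^0)\). If \(a=0\), then \(\mu_1=0\), and the test in the
\(a\)-direction gives \(\mu_3\leq0\). Thus \(\mu\in\K^\circ\).

\smallskip
For \(\psi_+\), put \(\xi\coloneqq\mu_3-\mu_1j'(S)\). The test reads
\begin{equation}\label{eq:testplus}
\mu_1b+2\xi a=0,\qquad \mu_1a+\xi\phi'(b)=0,\qquad \mu_1c=0,
\end{equation}
together with \(\mu_1\nabla^2U+\xi\nabla^2S\preceq0\) on
\(\ker DU\cap\ker DS\).

\step{Case 2: \(\psi_+\) with \(a=b=0\).}
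All directions \((w_a,w_b,0)\) are admissible, so
\(2\mu_1w_aw_b+2\xi w_a^2\leq0\) for all \(w_a,w_b\). Hence \(\mu_1=0\)
and \(\mu_3\leq0\). Orthogonality to \(\psi_+\) gives \(\mu_2=0\).

\step{Case 3: \(\psi_+\) with \((a,b)\neq0\).}
If \(\mu_1=0\), then \(\xi=0\) because \(\nabla S\neq0\), and
orthogonality gives \(\mu=0\). Otherwise \(c=0\), the \(c\)-direction
gives \(\mu_1>0\), and we may assume \(\mu_1=1\).
By~\eqref{eq:testplus}, all of \(a,b,\xi\) are nonzero.
Using~\eqref{eq:dphi}, we obtain successively
\[
\xi^2=k'(\hat s)^2,\qquad a^2=\frac{b^2}{4k'(\hat s)^2},\qquad S=\hat s .
\]
The direction \((a,-b,0)\) lies in \(\ker DU=\ker DS\), and therefore
\[
0\geq-2ab+\xi\bigl(2a^2+b^2\phi''(b)\bigr)
=\xi\bigl(6a^2+b^2\phi''(b)\bigr)=\frac{4\xi b^2}{H''(S)} .
\]
Thus \(\xi=-k'(S)\) and \(ab=b^2/(2k'(S))=k(S)\). It follows that
\(\psi_+=(-S\log S,1,S)\in\Fc\) and \(\mu_3=j'(S)-k'(S)=1+\log S\).
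Orthogonality gives \(\mu_2=-S\), so \(\mu=\nu(\psi_+)\in\K^\circ\).

\smallskip
Finally, an interior point is a multiple of some \(\psi_+(a,b,c)\) with
\((a,b)\neq0\) and \(c\neq0\). There, \eqref{eq:testplus} and
orthogonality already force \(\mu=0\). Hence \(\kappa_\Upsilon=0\) in the
interior.
\end{proof}

The mapping \(\Upsilon\) also keeps the all-preimage recovery that
\(\Phi\) has at the origin. Indeed, the tests in the \(r\)-direction at
the points with \(r=0\) together give \(\mu\in\K^\circ\).

On the exposed ray \(F_\infty\), no loss of smoothness is needed, as the
following modification of \(\Phi\) shows.

\begin{proposition}\label{prop:analytic}
The analytic mapping
\[
\widehat\Phi(a,b,c,r,u,v)\coloneqq
a^2(r,e^r,1)+b^2\bigl(-1,u^4(1+e^v),u^2\bigr)+c^2e_2
\]
is a parameterization. It recovers multipliers at every \(z\) with
\(\widehat\Phi(z)\notin\Fne\), and \(\kappa_{\widehat\Phi}=0\) on
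\(\inte\K\).
\end{proposition}

\begin{proof}
Each summand lies in \(\K\), because \(u^2\geq e^{-1/u^2}\) for
\(u\neq0\). Setting \(u=0\) gives \(\Phi\), which is onto and has a
surjective derivative over
\(\inte\K\)~\cite[Proposition~3.1 and Lemma~4.1]{LF}. It remains to prove
recovery.

Let \(y=\widehat\Phi(z)\notin\Fne\) and \(\mu\in\M_{\widehat\Phi}(z)\).
Homogeneity in \((a,b,c)\) gives \(\ip{\mu}{y}=0\). The variable \(c\)
gives \(\mu_2\leq0\), as in Case~1 above. If \(a\neq0\), then \(\mu\) is
orthogonal to \((r,e^r,1)\) and \((1,e^r,0)\), so
\(\mu\in\R_+\nu(r,e^r,1)\). Suppose that \(a=0\), in which case
\(b\neq0\). If \(u\neq0\), the derivatives in \(b,u,v\) span \(\R^3\), so
\(\mu=0\). If \(u=0\), stationarity in \(b\) gives \(\mu_1=0\), and the
test in the \(u\)-direction gives \(\mu_3\leq0\). In all cases,
\(\mu\in\K^\circ\cap y^\perp\).
\end{proof}

\subsection{Restrictions on all parameterizations}

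We begin with the origin. The argument rests on the familiar fact that
\(\K\) is not semialgebraic, which also excludes polynomial
parameterizations, as noted in~\cite{LF}.

\begin{lemma}\label{lem:origin}
Let \(\Psi\) be a parameterization. Then \(D\Psi=0\) on \(\Psi^{-1}(0)\),
and \(\kappa_\Psi(0)=+\infty\).
\end{lemma}

\begin{proof}
If \(\Psi(z)=0\), then \(\im D\Psi(z)\subseteq\K\cap-\K=\{0\}\). Thus
\(\mathcal A_\Psi(0)=\R^3\), and
\(\M_\Psi(z)=\{\mu\colon\sum_i\mu_i\nabla^2\Psi_i(z)\preceq0\}\) is
semialgebraic. If \(\K^\circ\) were a finite intersection of such sets,
its polar \(\K\) would be semialgebraic by the Tarski--Seidenberg theorem.
So would the graph of the exponential function, which is false.
\end{proof}

Now let \(\Psi\) be a parameterization and \(\bar z\) a preimage of
\(\beta e_2\), where \(\beta>0\). After a translation, \(\bar z=0\). For
\(0<\rho<1\), the point \((3\rho^3\ell(\rho),1,\rho^3)\) lies on \(\Fc\),
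and its normal is \((1,-\rho^3,1-3\ell(\rho))\). Since \(\Psi_3\geq0\),
this gives
\begin{equation}\label{eq:G}
G^\rho\coloneqq\rho^3\Psi_2+3\ell(\rho)\Psi_3-\Psi_1\geq0
\qquad\text{on }\R^m .
\end{equation}
As \(0\) minimizes \(\Psi_3\), we have \(\nabla\Psi_3(0)=0\).
Then~\eqref{eq:G} bounds \(\Psi_1\) from above by
\(O(\rho^2\ell(\rho))\) on the sphere \(\|z\|=\rho\). Hence
\begin{equation}\label{eq:grad}
\nabla\Psi_1(0)=\nabla\Psi_3(0)=0,
\end{equation}
which is~\cite[Proposition~4.14]{LF}. Our restrictions come from the next
order. We write
\[
A\coloneqq\nabla^2\Psi_1(0),\qquad B\coloneqq\nabla^2\Psi_3(0)\succeq0 .
\]

\begin{proposition}[Any number of variables]\label{prop:lower2}
Let \(\Psi\) be a parameterization of class \(C^{2,\omega}\), where
\(\liminf_{\rho\downarrow0}\omega(\rho)\ell(\rho)^2=0\). Then
\(\kappa_\Psi=+\infty\) on \(\Fne\setminus\{0\}\).
\end{proposition}

\begin{proof}
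Fix a preimage of \(\beta e_2\) as above, and abbreviate
\(\ell=\ell(\rho)\) and \(\omega=\omega(\rho)\). On the sphere
\(\|z\|=\rho\), the functions \(\Psi_1\) and \(\Psi_3\) differ from
\(\frac12z^\top Az\) and \(\frac12z^\top Bz\) by \(O(\rho^2\omega)\).
Since \(\rho=O(\omega)\), inequality~\eqref{eq:G} yields a constant \(C\)
such that
\[
X\coloneqq3\ell B+C\ell\omega I-A\succeq0
\qquad\text{for all small }\rho .
\]
Let \(\rho\downarrow0\) along a sequence on which \(\ell^2\omega\to0\).
For \(v\in\ker B\), we obtain \(v^\top Av\leq0\). If moreover
\(v^\top Av=0\), then
\[
\|Xv\|^2\leq\|X\|\,v^\top Xv=O(\ell^2\omega)\to0,
\qquad\text{while}\qquad Xv\to-Av .
\]
Hence \(Av=0\). With \(V\coloneqq\ker A\cap\ker B\), it follows that \(A\)
is negative definite on \(\ker B\cap V^\perp\). Finsler's lemma on
\(V^\perp\) now gives \(A-RB\preceq0\) on \(\R^m\) for all large \(R\).

Thus, at each preimage \(z\) of \(\beta e_2\), one has
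\((1,0,-R)\in\M_\Psi(z)\) for all large \(R\). For finitely many
preimages, a common \(R\) can be chosen. The vector \((1,0,-R)\) belongs
to \(\mathcal A_\Psi(\beta e_2)\) by~\eqref{eq:grad}, but not to
\(N_\K(\beta e_2)\).
\end{proof}

With three variables, the restriction is stronger. The reason is that
nearby preimages of the flat face must lie where the gradient of
\(\Psi_1\) is large compared with its value.

\begin{proposition}[Three variables]\label{prop:lower1}
Let \(\Psi\colon\R^3\to\K\) be a parameterization of class
\(C^{2,\omega}\) that recovers multipliers at every \(z\) with
\(\Psi(z)\neq0\). Then
\(\liminf_{\rho\downarrow0}\omega(\rho)\ell(\rho)>0\).
\end{proposition}

\begin{proof}
\emph{Step 1: Some point of \(Z\coloneqq\Psi^{-1}(\Fne\setminus\{0\})\)
has \(\nabla\Psi_2\neq0\).}
Otherwise, \(D\Psi=0\) on \(Z\) by~\eqref{eq:grad}. Let \(z\in Z\). The
cone \(\M_\Psi(z)=-\R_+e_3\) contains no line, so the three matrices
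\(\nabla^2\Psi_i(z)\) are linearly independent. The symmetric
\(3\times3\) matrices annihilating a given plane form a one-dimensional
space. Hence the common kernel of the three Hessians has dimension at most
one. Two entries of \(D\Psi\) therefore have independent gradients at
\(z\), and near \(z\) the set \(Z\) lies on a \(C^1\) curve. Countably
many such curves cover \(Z\). By surjectivity, every \(\beta>0\) is a
critical value of the restriction of \(\Psi_2\) to one of them. This
contradicts Sard's theorem for \(C^1\) functions of one variable.

\smallskip
Translate such a point to \(0\), write \(\Psi(0)=\beta e_2\), and let
\(V\) be the plane \(\ker D\Psi(0)=\nabla\Psi_2(0)^\perp\).

\step{Step 2: \(V\cap\ker B=\R v\) for a unit vector \(v\) with
\(v^\top Av=0\) and \(Av\neq0\).}
Recovery at \(0\) says that \(\mu_1A+\mu_3B\preceq0\) on \(V\) only if
\(\mu_1=0\) and \(\mu_3\leq0\). The quadratic form \(B|_V\) is
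consequently neither zero nor positive definite. Since \(B\succeq0\), the
space \(V\cap\ker B\) is a line \(\R v\). If \(v^\top Av\neq0\), Finsler's
lemma gives a solution with \(\mu_1=\pm1\). If \(Av=0\), then \(A|_V\) is
a multiple of \(B|_V\), which gives a solution with \(\mu_1=1\). Both are
excluded.

\step{Step 3: For every small \(\rho\), there is \(z^\rho\) with
\(\|z^\rho\|=\rho\), \(\Psi_2(z^\rho)=\beta\), and \(\Psi_3(z^\rho)=0\).}
Let \(\Omega\coloneqq\{z\colon\|z\|\leq\rho,\ \Psi_2(z)=\beta\}\), with
\(\rho\) so small that \(\nabla\Psi_2\neq0\) on \(\Omega\). Suppose that
\(z^\rho\) does not exist. For small \(\varepsilon>0\), the function
\(\Psi_3+\varepsilon\Psi_1\) is then positive on
\(\Omega\cap\{\|z\|=\rho\}\), and it vanishes at \(0\). It thus attains
its minimum over \(\Omega\) at some \(z^*\) with \(\|z^*\|<\rho\). The
first- and second-order necessary conditions for the constraint
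\(\Psi_2=\beta\) give a vector
\(\mu=(-\varepsilon,\mu_2,-1)\in\M_\Psi(z^*)\). Recovery at \(z^*\)
implies \(\mu\in\K^\circ\). This is impossible, because \(-e_1\in\K\).

\step{Step 4: Conclusion.}
The equality \(\Psi_2(z^\rho)=\Psi_2(0)\) shows that \(z^\rho\) is within
\(O(\rho^2)\) of \(V\). Since \(z^\rho\) minimizes \(\Psi_3\), we have
\(\nabla\Psi_3(z^\rho)=0\), and hence
\(Bz^\rho=O(\rho\,\omega(\rho))\). By Step~2,
\(z^\rho=\pm\rho v+O(\rho\,\omega(\rho))\), and therefore
\[
\Psi_1(z^\rho)=O(\rho^2\omega(\rho)),\qquad
\nabla\Psi_1(z^\rho)=\pm\rho Av+o(\rho).
\]
Thus there are constants \(c,C>0\), independent of \(\rho\), such that the
function in~\eqref{eq:G} satisfies
\[
G^\rho(z^\rho)\leq C\rho^2\omega(\rho),\qquad
c\rho\leq\|\nabla G^\rho(z^\rho)\|\leq C\rho,
\]
and \(\|\nabla^2G^\rho\|\leq C\ell(\rho)\) on the unit ball. As in the
proof of Glaeser's inequality~\cite{Gl}, we take a gradient step
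\(z'\coloneqq z^\rho-\nabla G^\rho(z^\rho)/(C\ell(\rho))\). For small
\(\rho\), it stays in the unit ball, and
\[
0\leq G^\rho(z')\leq C\rho^2\omega(\rho)-\frac{c^2\rho^2}{2C\ell(\rho)} .
\]
Hence \(\omega(\rho)\ell(\rho)\geq c^2/(2C^2)\) for all small \(\rho\).
\end{proof}

\subsection{Optimal smoothness and the least number of tests}

The constructions and the restrictions match, which gives our main
result.

\begin{theorem}[Optimal multiplier recovery]\label{thm:main}
Let \(m\geq1\), and let \(\omega\) be a modulus. The following statements
are equivalent:
\begin{enumerate}[(i)]
\item Some parameterization \(\Psi\colon\R^m\to\K\) of class
\(C^{2,\omega}\) recovers multipliers at every \(z\) with
\(\Psi(z)\neq0\).
\item Either \(m=3\) and
\(\liminf_{\rho\downarrow0}\omega(\rho)\log(1/\rho)>0\), or \(m\geq4\) and
\(\liminf_{\rho\downarrow0}\omega(\rho)\log^2(1/\rho)>0\).
\end{enumerate}
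\end{theorem}

\begin{proof}
\emph{(i) \(\Rightarrow\) (ii).}
For \(m\leq2\), a \(C^1\) image of \(\R^m\) has measure zero in \(\R^3\).
Hence \(m\geq3\). The conditions on \(\omega\) follow from
Propositions~\ref{prop:lower1} and~\ref{prop:lower2}.

\step{(ii) \(\Rightarrow\) (i).}
If \(m=3\), then \(C^{2,\omega_1}\subseteq C^{2,\omega}\), and we take
\(\Xi\), using Propositions~\ref{prop:Xi} and~\ref{prop:recXi}. If
\(m\geq4\), then \(C^{2,\omega_2}\subseteq C^{2,\omega}\). We take
\(\Upsilon\) from Proposition~\ref{prop:Ups} and append \(m-4\) unused
variables, which does not change the tests.
\end{proof}

We can also replace the count of~\cite[Theorem~5.9]{LF} by the best
possible one.

\begin{theorem}[Least number of tests]\label{thm:kappa}
For every modulus \(\omega\), the minimum of \(\kappa_\Psi(y)\) over all
parameterizations of class \(C^{2,\omega}\) is
\[
\begin{cases}
0, & y\in\inte\K,\\
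1, & y\in\Fc\cup\ri F_{-\infty}\cup(F_\infty\setminus\{0\}),\\
1, & y\in\Fne\setminus\{0\}\ \text{ and }\
 \liminf_{\rho\downarrow0}\omega(\rho)\log^2(1/\rho)>0,\\
+\infty, & y\in\Fne\setminus\{0\}\ \text{ and }\
 \liminf_{\rho\downarrow0}\omega(\rho)\log^2(1/\rho)=0,\\
+\infty, & y=0.
\end{cases}
\]
A single parameterization attains the minimum at all \(y\), namely
\(\Upsilon\) if the lower limit is positive and \(\widehat\Phi\)
otherwise.
\end{theorem}

\begin{proof}
At a boundary point, \(\mathcal A_\Psi(y)\) is a subspace and \(N_\K(y)\)
is not, so \(\kappa_\Psi(y)\geq1\). The infinite values follow from
Lemma~\ref{lem:origin} and Proposition~\ref{prop:lower2}. The finite
values are attained by Propositions~\ref{prop:Ups}
and~\ref{prop:analytic}.
\end{proof}

By Proposition~\ref{prop:recXi}, the three-variable mapping \(\Xi\) also
minimizes \(\kappa_\Psi(y)\) at every \(y\) among all \(C^2\)
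parameterizations.

\section{Curvature and second-order optimality conditions}\label{sec:soc}

We return to the optimization problem and take \(\Psi=\Xi\), unless
stated otherwise. Throughout, \(g(\bar x)=\Xi_p(\bar z)\). We follow the
plan of~\cite[Section~6]{LF}: first identify the sigma term, and then
eliminate the slack directions.

\subsection{The curvature identity}

\begin{proposition}\label{prop:curv}
If \(\mu\in N_{\K^p}(g(\bar x))\) and \(d\in\mathcal S(\bar x)\), then
\[
\min\{Q(d,w)\colon D\Xi_p(\bar z)w=Dg(\bar x)d\}=\Theta(d),
\]
and the minimum is attained.
\end{proposition}

\begin{proof}
For every admissible \(w\), Taylor's formula shows that
\(D^2\Xi_p(\bar z)[w,w]\) lies in
\(T^2_{\K^p}(g(\bar x),Dg(\bar x)d)\). Thus \(Q(d,w)\geq\Theta(d)\). This
second-order tangent set is contained in the product of those of the
blocks. It therefore suffices to prove a one-block claim: for
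\(y=\Xi(z)\), \(\mu\in N_\K(y)\), and \(v\in\mathcal R(y)\), some \(w\)
satisfies
\begin{equation}\label{eq:claim}
D\Xi(z)w=v,\qquad
\ip{\mu}{D^2\Xi(z)[w,w]}\geq\sigma\bigl(\mu,T^2_\K(y,v)\bigr).
\end{equation}
Since \(\mu\in\K^\circ\) is orthogonal to \(y\) and \(v\), the right-hand
side of the inequality is at most zero. If \(y=0\), take \(w=0\). For
\(y\neq0\), we may again replace \(\Xi\) by \(\Xi^0\).

\step{Case 1: \(y\notin\Fc\).}
We make the left-hand side zero. In the interior, \(\mu=0\). On
\(\ri F_{-\infty}\), we add a kernel vector to arrange \(w_a=0\). On the
two rays, we take \(w\) along the \(t\)-axis, on each half of which
\(\Xi^0\) is linear.

\step{Case 2: \(y\in\Fc\).}
Near \(y\), the cone is \(\{G\leq0\}\), where
\(G(y)\coloneqq y_3\exp(y_1/y_3)-y_2\). We have \(\mu=\zeta\nabla G(y)\)
with \(\zeta\geq0\). Expanding \(G\) along the sequences that define
\(T^2_\K(y,v)\) gives
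\(\sigma(\mu,T^2_\K(y,v))\leq-\zeta D^2G(y)[v,v]\).
Near \(z\), the surface \(\Sigma\) is a smooth graph over \((a,t)\), and
\(\ker D\Xi^0(z)\) is the \(b\)-axis. We can thus choose \(w\) tangent to
\(\Sigma\) with \(D\Xi^0(z)w=v\). The function \(G\circ\Xi^0\) attains its
maximum value zero along \(\Sigma\), so its gradient vanishes there. Hence
\[
0=D^2(G\circ\Xi^0)(z)[w,w]
=D^2G(y)[v,v]+\ip{\nabla G(y)}{D^2\Xi^0(z)[w,w]} .
\]
Multiplying by \(\zeta\) gives~\eqref{eq:claim}.
\end{proof}

\subsection{Necessary and sufficient conditions}

In~\cite[Proposition~6.7]{LF}, the multiplier is assumed to be a KKT
multiplier of NECO. For \(\Xi\), this becomes part of the conclusion.

\begin{theorem}[Characterization of the RNLP SONC]\label{thm:sonc}
Suppose that no block of \(g(\bar x)\) is zero. Then the RNLP SONC holds
at \((\bar x,\bar z,\mu)\) if and only if \((\bar x,\mu)\) is a KKT point
of NECO and \(\Theta\geq0\) on \(\mathcal S(\bar x)\).
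\end{theorem}

\begin{proof}
Assume the RNLP SONC. Taking \(d=0\) and \(w\) supported on one block
shows that each block of \(\mu\) passes its test. By
Proposition~\ref{prop:recXi}, \((\bar x,\mu)\) is a KKT point of NECO.
Conversely, a KKT point of NECO gives one of RNLP by~\eqref{eq:NinM}. The
equation \(Dg(\bar x)d=D\Xi_p(\bar z)w\) is solvable in \(w\) exactly when
\(d\in\mathcal S(\bar x)\). The two second-order inequalities are
therefore equivalent by Proposition~\ref{prop:curv}.
\end{proof}

The hypothesis is automatic if each block has a nonzero constant
coordinate. This is so for the usual conic forms of exponential,
logarithm, entropy, and log-sum-exp constraints. If, in addition, \(f\) is
convex and \(g\) is affine, every point satisfying the RNLP SONC yields a
global minimizer of NECO.

The next theorem extends~\cite[Theorem~6.13]{LF} to inactive blocks, to
the relative interior of the flat face, and to the exposed ray.

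\begin{theorem}[Characterization of the RNLP SOSC]\label{thm:sosc}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item The RNLP SOSC holds at \((\bar x,\bar z,\mu)\).
\item No block of \(g(\bar x)\) lies on \(\Fne\), the pair
\((\bar x,\mu)\) is a strictly complementary KKT point of NECO, and
\(\Theta(d)>0\) for all \(d\in C(\bar x)\setminus\{0\}\).
\end{enumerate}
In that case, \(\bar x\) is a strict local minimizer of NECO.
\end{theorem}

\begin{proof}
Under either statement, \((\bar x,\bar z,\mu)\) is a KKT point of RNLP.
Consider first the directions with \(d=0\). By
Proposition~\ref{prop:recXi} and the vanishing of \(D\Xi(0)\) and
\(D^2\Xi(0)\), the form \(Q(0,\cdot)\) is positive definite on
\(\ker D\Xi_p(\bar z)\) exactly when no block lies on \(\Fne\) and
\(\mu\in\ri N_{\K^p}(g(\bar x))\).

Assume these two conditions. Then \(T_{\K^p}(g(\bar x))\cap\mu^\perp\) is
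the lineality space of the tangent cone, which is
\(\mathcal R(g(\bar x))\). As
\(\ip{\nabla f(\bar x)}{d}=-\ip{\mu}{Dg(\bar x)d}\), we obtain
\(C(\bar x)=\mathcal S(\bar x)\). The minimum in
Proposition~\ref{prop:curv} is attained, so \(Q>0\) on all admissible
pairs with \(d\neq0\) exactly when \(\Theta>0\) on
\(C(\bar x)\setminus\{0\}\). This proves the equivalence. The last
assertion follows from the classical sufficiency theorem for equality
constraints and Theorem~\ref{thm:min}.
\end{proof}

No other parameterization gives a valid certificate on the excluded ray.

\begin{proposition}\label{prop:soscsharp}
Let \(\Psi\) be any parameterization, and let
\(\hat y=\Psi(\hat z)\in\Fne\). Suppose that \(\hat z\) is a slack block
of a point satisfying the RNLP SOSC for some instance of NECO. Then there
is an instance with \(p=1\), \(g(x)=x\), and \(f\) a strongly convex
quadratic, for which the RNLP SOSC holds at some \((\hat y,\hat z,\mu)\)
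although \(\hat y\) admits no KKT multiplier for NECO.
\end{proposition}

\begin{proof}
Call \(\mu\in\ker D\Psi(\hat z)^\top\) \emph{strict} if
\(\ip{\mu}{D^2\Psi(\hat z)[w,w]}\) is negative definite on
\(\ker D\Psi(\hat z)\). By assumption, a strict vector \(\mu^0\) exists.
We first find a strict \(\mu\notin N_\K(\hat y)\).

If \(\hat y\neq0\), then \(e_1\in\ker D\Psi(\hat z)^\top\)
by~\eqref{eq:grad}. We take \(\mu=\mu^0+\varepsilon e_1\), with
\(\varepsilon\) small and \(\mu_1\neq0\). If \(\hat y=0\),
Lemma~\ref{lem:origin} provides
\(\mu^1\in\M_\Psi(\hat z)\setminus\K^\circ\), and we take
\(\mu=\mu^1+\varepsilon\mu^0\) with \(\varepsilon>0\) small.

Let \(f(x)\coloneqq-\ip{\mu}{x}+\frac R2\|x-\hat y\|^2\). Stationarity at
\(\hat y\) forces the multiplier to be \(\mu\), so NECO has no KKT
multiplier there. On the other hand, \((\hat y,\hat z,\mu)\) is a KKT
point of RNLP. For \(d=D\Psi(\hat z)w\), we have
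\[
Q(d,w)=R\|D\Psi(\hat z)w\|^2-\ip{\mu}{D^2\Psi(\hat z)[w,w]},
\]
which is positive definite for large \(R\) by Finsler's lemma.
\end{proof}

\subsection{Two examples}

We illustrate the difference between \(\Phi\) and \(\Xi\) on each of the
two rays.

\begin{example}[Rejecting a point on the nonexposed ray]
Take \(f(x)=-x\) and \(g(x)=(0,1,x)\), as in~\cite[Example~3.11]{LF}. The
feasible set is \([0,1]\), so \(\bar x=0\) is the global maximizer. With
\(\Phi\), the slack \((0,0,1,-1)\) turns it into a local minimizer of
RNLP, and the RNLP SONC holds with \(\mu=(1,0,1)\). With \(\Xi\), the only
preimage is \((0,0,1)\), and the KKT multipliers of RNLP are
\((\mu_1,0,1)\) with \(\mu_1\in\R\). At this preimage, \(DJ\) is the
identity on \(\{w_t=0\}\). For \(w=(1,6,0)\), formula~\eqref{eq:Ene}
therefore gives \(Q(0,w)=-2\) for every \(\mu_1\). A single direction
rejects the point.
\end{example}

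\begin{example}[Certifying a point on the exposed ray]
Take \(g(x)=x\) and \(f(x)=(x_1+1)^2+x_2+x_3\). At \(\bar x=-e_1\), the
multiplier \(\mu=(0,-1,-1)\) is strictly complementary,
\(C(\bar x)=\R e_1\), and \(\Theta(d)=2d_1^2\) on this line. By
Theorem~\ref{thm:sosc}, the RNLP SOSC holds for \(\Xi\). It fails for
\(\Phi\), since \(\bar x\notin\Fc\).
\end{example}

\section{Discussion and conclusion}\label{sec:end}

The three infinite values in the count of Li and Fukuda have different
causes. On \(F_\infty\setminus\{0\}\), the cause is the particular mapping
\(\Phi\), and an analytic modification removes it. On
\(\Fne\setminus\{0\}\), the cause is too much smoothness: one test can
suffice, but only if the Hessian is allowed a modulus of order at least
\(1/\log^2(1/\rho)\). At the origin, the cause is the cone itself.

The mapping \(\Xi\) attains the least number of tests with the least
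number of slack variables. It preserves all local and strict local
minimizers, and its SOSC is a valid certificate on the largest possible
region. These gains have a cost. The mapping is defined through scalar
monotone equations, and its first two derivatives vanish at a zero block.
Its Hessian is not H\"older continuous, so complexity bounds that assume a
Lipschitz Hessian do not apply near the nonexposed ray. By
Theorem~\ref{thm:main}, this last drawback is shared by every
parameterization with the same recovery property. We make no claim about
numerical performance.

The lower bounds rest on the supporting inequalities~\eqref{eq:G}, and the
constructions on one-dimensional conjugates. It would be natural to
determine the corresponding thresholds for power cones and other
perspective cones.

\begin{thebibliography}{99}\small

\bibitem{BS}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

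\bibitem{CS}
V.~Chandrasekaran and P.~Shah.
Relative entropy optimization and its applications.
\emph{Math. Program.}, 161, 2017.

\bibitem{DW}
L.~Ding and S.~J. Wright.
On squared-variable formulations. arXiv:2310.01784.

\bibitem{DW2}
L.~Ding and S.~J. Wright.
On squared-variable formulations for nonlinear semidefinite programming.
Preprint, 2025.

\bibitem{FF16}
E.~H. Fukuda and M.~Fukushima.
The use of squared slack variables in nonlinear second-order cone
programming. \emph{J. Optim. Theory Appl.}, 170, 2016.

\bibitem{FF17}
E.~H. Fukuda and M.~Fukushima.
A note on the squared slack variables technique for nonlinear
optimization. \emph{J. Oper. Res. Soc. Japan}, 60, 2017.

\bibitem{GY}
D.~Geman and C.~Yang.
Nonlinear image recovery with half-quadratic regularization.
\emph{IEEE Trans. Image Process.}, 4, 1995.

\bibitem{Gl}
G.~Glaeser.
Racine carr\'ee d'une fonction diff\'erentiable.
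\emph{Ann. Inst. Fourier}, 13, 1963.

\bibitem{KRSA}
S.~Kumar, A.~Rahman, A.~Srivastava, and P.-A. Absil.
Smooth reparameterizations of functions on simplicial product spaces:
applications to probabilistic tensor decomposition and functional data
registration. arXiv:2608.02576, 2026.

\bibitem{LKB}
E.~Levin, J.~Kileel, and N.~Boumal.
The effect of smooth parametrizations on nonconvex optimization
landscapes. \emph{Math. Program.}, 209, 2025.

\bibitem{LF}
H.~Li and E.~H. Fukuda.
A smooth equality reformulation of nonlinear exponential cone
optimization. arXiv:2611.09108, 2026.

\bibitem{LLP}
S.~B. Lindstrom, B.~F. Louren\c{c}o, and T.~K. Pong.
Error bounds, facial residual functions and applications to the
exponential cone. \emph{Math. Program.}, 200, 2023.

\bibitem{LFF}
B.~F. Louren\c{c}o, E.~H. Fukuda, and M.~Fukushima.
Optimality conditions for problems over symmetric cones and a simple
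augmented Lagrangian method. \emph{Math. Oper. Res.}, 43, 2018.

\bibitem{PP}
C.~Poon and G.~Peyr\'e.
Smooth bilevel programming for sparse regularization.
arXiv:2106.01429, 2021.

\end{thebibliography}

\end{document}
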